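# A Nearly Tight Conditional Trade-off Between Time and Approximation for Minimal Reachability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how few nodes of a linear system must be actuated to reach a given state. We give a deterministic reduction that turns a 3CNF formula with $m$ clauses into a stable, symmetric, rational system of any dimension $n\ge\max\{m,8\}$, in time polynomial in $n$. If the formula is satisfiable, $m\,2^{O((\log\log n)^2)}$ actuators suffice. Otherwise $(1-o(1))n$ are needed. Hence, unless 3SAT can be solved in time $2^{O(m^{1-\epsilon})}$ for some $\epsilon>0$, the ratio $n^\alpha$ cannot be achieved in time $2^{O(n^\beta)}$ for any $\beta<1-\alpha$. A simple enumeration attains $\beta=1-\alpha$ on these systems. Moreover, unless 3SAT can be solved in time $2^{m^{o(1)}}$, no quasi-polynomial algorithm achieves the ratio $n/2^{c(\log\log n)^2}$, for an absolute constant $c$.

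## I. Introduction

Work on the control of large networks often asks for a small set of nodes at which to apply inputs. Two examples are:

- *(Controllability)* Which nodes should be actuated so that every state can be reached? [2]
- *(Bounded effort)* Which nodes should be actuated so that the system can be steered with little energy? [3]

Greedy algorithms with logarithmic guarantees are known for both questions. When only one state transfer matters, the relevant question is the following one, posed in [4].

> **Minimal Reachability Problem.** For a linear system with $n$ nodes, an initial state and a target state, find a smallest set of nodes whose actuation makes the target reachable.

Jadbabaie, Olshevsky, Pappas and Tzoumas [1] showed that this problem is much harder. Using the hardness of variable selection [5], they excluded the ratio $2^{\log^{1-\delta}n}$ in quasi-polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$. Their result allows a polynomial error in the final state. They asked whether a ratio $n^c$ with $c<1$ is possible.

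Related problems have since been settled up to the exponent. Following OpenAI's polynomial-factor hardness for the closest vector problem, Song proved that the binary nearest codeword problem is NP-hard to approximate within $n^{1-\epsilon}$; see Gao [6]. Hair and Sahai [7, Theorem 1.6] proved the same for the sparsest nonzero vector in the kernel of a matrix, over every field. The real case of their theorem transfers to minimal reachability: add an equation fixing one coordinate to $1$, and use the orthogonal projection onto the row space as the system matrix. We therefore regard the ratio $n^{1-\epsilon}$, for fixed $\epsilon$ and polynomial time, as known.

These theorems leave open how close to $n$ the hardness extends, and how much time a ratio such as $\sqrt n$ takes. We address both questions with one reduction.

> **Contribution 1.** A 3CNF formula with $m$ clauses can be encoded in a stable symmetric system of any dimension $n\ge\max\{m,8\}$. If the formula is satisfiable, $m\,2^{O((\log\log n)^2)}$ actuators reach the target. If it is not, actuating any set $\mathcal S$ brings at most $|\mathcal S|+n/\log n$ nodes close to their target values.

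> **Contribution 2.** If 3SAT has no $2^{O(m^{1-\epsilon})}$-time algorithm for any $\epsilon>0$, the best exponent $\beta$ for achieving the ratio $n^\alpha$ in time $2^{O(n^\beta)}$ on these systems is $1-\alpha$. If 3SAT has no $2^{m^{o(1)}}$-time algorithm, quasi-polynomial time does not suffice for the ratio $n/2^{c(\log\log n)^2}$. Both lower bounds allow an error of $\sqrt n/10$ in the final state.

Trade-offs of this kind were studied for independent set in [8]. Our hypotheses are weaker than the Exponential Time Hypothesis, whose refutation has been announced. See [9] for hypotheses of the first form.

Section II states the problem and Section III the results. Section IV proves the main theorem. Section V closes with open problems.

## II. Minimal Reachability Problem

We use the formulation of [1]. Logarithms are to base two.

**Definition 1 (Actuated node set).** For $\mathcal S\subseteq\{1,\dots,n\}$, let $\mathbb I(\mathcal S)$ be the diagonal zero-one matrix with ones at the indices in $\mathcal S$. Actuating $\mathcal S$ gives the dynamics
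$$\dot x(t)=Ax(t)+\mathbb I(\mathcal S)Bu(t),\qquad x(t_0)=x_0\in\mathbb R^n .$$
A state is *reachable with $\mathcal S$* if it equals $x(t_1)$ for some input $u$, where $t_1>t_0$ is given. ◀

**Problem 1 (Minimal Reachability).** Given $A,B,t_0,t_1,x_0$ and $x_1$, minimize $|\mathcal S|$ subject to $x_1$ being reachable with $\mathcal S$.

All our instances have rational data, $B=I$ and $x_0=0$. For them, the states reachable with $\mathcal S$ form the subspace [10]
$$\mathcal R(\mathcal S)=\operatorname{span}\{A^je_i: i\in\mathcal S,\ j\ge0\}.\tag{1}$$

## III. Inapproximability of the Minimal Reachability Problem

**Definition 2 (Approximability [1]).** An algorithm renders Problem 1 *$(\Delta_1(n),\Delta_2(n))$-approximable* if its output $\mathcal S$ has size at most $\Delta_2(n)$ times the optimum, and some state within Euclidean distance $\Delta_1(n)$ of $x_1$ is reachable with $\mathcal S$. ◀

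Our main result is an unconditional reduction.

**Theorem 1 (Gap reduction).** *There is a constant $C\ge1$ for which the following holds with $\Lambda(n)=2^{C(\log\log n)^2}$. Given a 3CNF formula $\psi$ with $m\ge1$ clauses and an integer $n\ge\max\{m,8\}$, one can compute, deterministically and in time polynomial in $n$, an instance of Problem 1 of dimension $n$ in which:*

- *$x_0=0$ and $B=I$;*
- *$x_1$ has the form $[1,\dots,1,0,\dots,0]^\top$, possibly with no zeros;*
- *$A$ is rational, symmetric and negative definite.*

*The instance has two properties.*

1. *If $\psi$ is satisfiable, $x_1$ is reachable with a set of at most $m\Lambda(n)$ nodes.*
2. *If $\psi$ is unsatisfiable, then for every $\mathcal S$ and every $\widehat x\in\mathcal R(\mathcal S)$, at most $|\mathcal S|+n/\log n$ entries of $\widehat x-x_1$ have absolute value below $1/4$.*

**Theorem 2 (Inapproximability).** *Suppose an algorithm renders Problem 1 $(\sqrt n/10,\Delta_2(n))$-approximable on instances of the above form.*

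- *(a) If $\Delta_2(n)=n^\alpha$ and the running time is $2^{O(n^\beta)}$, where $\alpha\ge0$ and $0<\beta<1-\alpha$, then 3SAT can be solved in time $2^{O(m^{1-\epsilon})}$ for some $\epsilon>0$.*
- *(b) If $\Delta_2(n)=n/\Lambda(n)^2$ for large $n$ and the algorithm is quasi-polynomial, then 3SAT can be solved in time $2^{2^{O(\sqrt{\log m})}}$.*
- *(c) If $\Delta_2(n)=n/2^{(\log n)^\delta}$ for some $\delta\in(0,1)$ and the algorithm is quasi-polynomial, then NP has quasi-polynomial algorithms.*

*A bounded-error randomized algorithm gives the same conclusions for randomized time.*

*Proof.* Take $n$ with $2m\Lambda(n)\Delta_2(n)\le n$ and apply Theorem 1. If $\psi$ is satisfiable, the algorithm returns at most $n/2$ nodes.

If $\psi$ is unsatisfiable, a state within distance $\sqrt n/10$ of $x_1$ has at most $0.16n$ entries that are off by $1/4$ or more. Hence $|\mathcal S|\ge0.84n-n/\log n>n/2$. The size of the output therefore decides $\psi$.

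For large $m$, the following choices of $n$ are admissible and give the stated running times. In (a), take $n=\lceil m^{1/\beta'}\rceil$ with $\beta<\beta'<1-\alpha$. In (b), take $\log\log n=\lceil\sqrt{\log 2m}\rceil$. In (c), take $\log n=\lceil(2\log m)^{1/\delta}\rceil$. ∎

Part (c) has the same hypothesis as [1, Theorem 1], and it raises the excluded ratio from $2^{\log^{1-\delta}n}$ to $n/2^{\log^\delta n}$. Parts (a) and (b) should be compared with a folklore algorithm.

**Remark 1 (Upper bound).** Split the nodes into $g$ blocks of size at most $\lceil n/g\rceil$, and test every union of blocks using (1). The blocks that meet an optimal set form a feasible union. This gives a $(0,\lceil n/g\rceil)$-approximation with $2^g$ rank tests. Thus the ratio $n^\alpha$ is achievable in time $2^{O(n^{1-\alpha})}$, up to a polynomial factor in the input length, and the exponent in (a) is optimal. Quasi-polynomial time gives the ratio $n/(\log n)^c$ for every constant $c$, whereas (b) concerns $n/(\log n)^{2C\log\log n}$. ◀

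**Remark 2.** The entries of our matrix $A$ have polynomially many bits, while the construction in [1] uses zero-one matrices. As in [1], the input energy is unrestricted. ◀

## IV. Proof of Inapproximability of Minimal Reachability

Put $\lambda=\lceil\log n\rceil$ and $\eta=10^{-5}$. A quantity is *mild* if it is $2^{O(\log^2\lambda)}$. If $n\le m\Lambda(n)$, the instance $A=-I$, $x_1=\mathbf 1$ proves Theorem 1. By increasing $C$, we may therefore assume that $n$ exceeds any given absolute constant.

### A. Measures and Isolating Families

A *measure* on a finite set is any real-valued function $\mu$, so negative values are allowed. Its *mass* is the sum of its values, and $\|\mu\|_0$ is the size of its support. Its *marginal* under a map $\phi$ is $\phi_*\mu(v)=\sum_{\phi(z)=v}\mu(z)$.

**Definition 3 (Isolating family).** Let $\phi_1,\dots,\phi_q$ be maps on a set $Z$, and let $T\subseteq Z$. An element $z\in T$ *collides at $j$* if $\phi_j(z)=\phi_j(z')$ for some other $z'\in T$. The family is *$(N,\epsilon)$-isolating* if every $T$ with $|T|\le N$ has at most $\epsilon q|T|$ colliding pairs $(z,j)$. ◀

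The *loss* of $T$ is $\sum_j(|T|-|\phi_j(T)|)$. The number of colliding pairs is at most twice the loss.

If $\phi_{j*}\nu=0$, every element of the support of $\nu$ collides at $j$. An $(N,\eta)$-isolating family with $N\ge2$ therefore has the following property.

> **(I)** If $\|\nu\|_0\le N$ and $\phi_{j*}\nu=0$ for more than $\eta q$ indices $j$, then $\nu=0$. In particular, two elements with equal images for more than $\eta q$ indices are equal.

We use three published results.

**Fact 1 (Kalev and Ta-Shma [11]).** Let $q$ be prime and $15\le h\le\kappa\le q$. On polynomials over $\mathbb F_q$ of degree less than $\kappa$, consider the maps $f\mapsto(f(y),f'(y),\dots,f^{(h-1)}(y))$ for $y\in\mathbb F_q$. A set of $t$ polynomials has loss at most $\frac12\kappa(h+1)(qt)^{1/(h+1)}\,t$.

**Fact 2 (Guruswami, Umans and Vadhan [12, Theorem 3.3]).** Let $E$ be irreducible of degree $a$ over $\mathbb F_Q$. On polynomials of degree less than $a$, consider the maps $f\mapsto((f^{h^i}\bmod E)(y))_{0\le i<d}$ for $y\in\mathbb F_Q$. A set of $t\le h^d$ polynomials has loss at most $(a-1)(h-1)d\,t$.

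**Fact 3 (Small bias [13]).** The *bias* of a map $\gamma:Z\to G=\mathbb F_2^R$ is the maximum of $|\mathbb E_z\chi(\gamma(z))|$ over nontrivial characters $\chi$. For even $w$ there is an explicit map $\{0,1\}^w\to G$ of bias at most $R2^{-w/2}$.

By Fourier expansion, a map of bias $\beta$ satisfies, for all $U,U'\subseteq G$,
$$\Big|\#\{(v,z):v\in U,\ v+\gamma(z)\in U'\}-\frac{|Z||U||U'|}{|G|}\Big|\le\beta|Z|\sqrt{|U||U'|}.\tag{2}$$

### B. Sketch of Proof of Theorem 1

We build linear equations whose unknowns are measures and which say that certain marginals coincide. A satisfying assignment gives a solution made of point masses. This is the super-assignment format of [14]. Hair and Sahai [7] combine this format with Fact 1 to match labels despite cancellation. We use that combination too, and Lemma 2 adapts their treatment of tuples of polynomials.

Our bounds need two further things: about $m$ measures in total, and, for unsatisfiable $\psi$, supports that fill a large part of the domains. Both come from an exact decoding lemma. It turns sparse, consistent measures on the planes of a cube into one sparse global measure with precisely those marginals. Since the decoding is exact, it can be applied recursively.

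A first recursion splits a formula of size $s$ into about $s^{1/3}$ formulas of size about $s^{2/3}$. A second one shortens the labels until they are only $O(\log\log n)$ bits longer than the logarithm of the sparsity we can decode. Each recursion has $O(\log\log n)$ rounds, and each round costs a factor $\lambda^{O(1)}$. Finally, we amplify the gap and realize it in a symmetric system.

Several ingredients are classical. Testing on planes follows work on tensor codes [15], and routing and recursive splitting follow short PCPs [16], [17]. The two-stage hash of Lemma 4 follows the pattern of [18]. The last amplification is that of [19].

### C. Decoding Sparse Measures on a Cube

The *faces* of $[q]^3$ are the whole cube and its axis-parallel planes, lines and points. A plane has *type $i$* if it fixes coordinate $i$.

**Definition 4 (Labeled cube).** A *labeled cube of capacity $N\ge2$* has a finite label set $\Omega_F$ for each face $F$, and mutually compatible restriction maps from faces to subfaces. We write $\Omega$ for the label set of the whole cube. Labels on two planes of different types *agree* if they have the same restriction to the common line. We require:

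- **(C1)** For each face and each of its free coordinates, the $q$ restrictions that fix this coordinate are $(N,\eta)$-isolating.
- **(C2)** Pairwise agreeing labels on at least $0.9q$ planes of each type are the restrictions of a single $\omega\in\Omega$. ◀

**Lemma 1 (Exact decoding).** *In a labeled cube of capacity $N$, let measures $\mu_R$ on $\Omega_R$ be given for some planes $R$, called present, with $W=\sum_R\|\mu_R\|_0\le N$. Call a point sound if its three planes are present and have equal marginals there. Suppose each present plane has at most $\eta q^2$ unsound points. Then some measure $\mu$ on $\Omega$ with $\|\mu\|_0\le W$ has marginal $\mu_R$ on every present plane.*

*Proof.* We use induction on $W$. The case $W=0$ is trivial, so let $W>0$.

*Firm points.* Call a line sound if more than half of its points are sound. By (I), the two planes through a sound line have equal marginals on it. Call a point *firm* if it and its three lines are sound.

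A present plane contains at most $2\eta q$ unsound lines in each of its two directions. So at most $4\eta q^2$ points of a present plane $R$ lie on an unsound line inside $R$. The line perpendicular to $R$ at a sound point lies in a present plane of a fixed other type, so at most $2\eta q^2$ such lines are unsound. Hence $R$ has at most $7\eta q^2$ points that are not firm.

*Clean buckets.* An *entry* is a plane $R$ together with a label in the support of $\mu_R$. Its *coefficient* is the value of $\mu_R$ there. An *incidence* is an entry together with a point of its plane, so there are $Wq^2$ incidences. The *bucket* of an incidence consists of the point and the restriction of the label to it. A bucket is *clean* if its point is firm and it contains exactly one entry from each of the three planes. Incidences in other buckets are *unclean*. Equality of the line marginals gives:

> **(∗)** Two entries in a common clean bucket agree and have equal coefficients.

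Applying (C1) twice shows that at most $2\eta Wq^2$ incidences share their bucket with another entry of the same plane. At a firm point the three marginals coincide, so a nonempty bucket that is not clean has two entries from one plane. Hence at least half of its incidences are of the kind just counted. In total, at most $(7+4)\eta Wq^2$ incidences are unclean.

*A starting point.* Put $\delta=1/400$. Call an incidence $(e,P)$ *poor* if more than a $\delta$ fraction of the incidences of $e$ are unclean, either over its whole plane or along one of the two lines of that plane through $P$. By Markov's inequality, at most $33\eta Wq^2/\delta<0.14Wq^2$ incidences are poor. There are at least $(1-11\eta)Wq^2/3$ clean buckets, so one of them contains no poor incidence. Let its entries be $e_1,e_2,e_3$, on planes $R_1,R_2,R_3$, with common coefficient $c$.

*Growing a global label.* Let $\{i,j,k\}=\{1,2,3\}$ and let $R$ have type $i$. By (∗), $e_j$ and $e_k$ share a bucket at the point $R\cap R_j\cap R_k$. If this bucket is clean, let $e(R)$ be its entry from $R$. This defines $e(R)$ for at least $(1-\delta)q$ planes of each type. The entry $e(R)$ has coefficient $c$ and agrees with $e_j$ and $e_k$.

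If $R$ has type $i$ and $R'$ has type $j$, then $e(R)$ and $e(R')$ both lie in the bucket of $e_k$ at $R\cap R'\cap R_k$. They agree whenever that bucket is clean. So at most $\delta q^2$ pairs disagree for each two types.

Discard every plane whose entry disagrees with more than $q/10$ entries of some one type. This removes at most $q/20$ planes per type and leaves at least $0.9q$. For remaining planes $R,R'$ of different types, at least $(0.8-\delta)q$ entries of the third type agree with both $e(R)$ and $e(R')$. By (I) on the line $R\cap R'$, these two entries agree. Now (C2) gives a label $\omega\in\Omega$ that restricts to all the remaining entries.

*Induction.* On every present plane $R$, subtract $c$ times the point mass at the restriction of $\omega$ to $R$. Sound points stay sound. At least $2.7q$ entries disappear and at most $0.3q$ appear. Apply the induction hypothesis, and add back $c$ times the point mass at $\omega$. ∎

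### D. Splitting the Formula

Set $h=2\lambda$.

**Lemma 2.** *Let $k\ge\lambda$, and let $q$ be a prime with $48k\lambda^2/\eta\le q\le n$. On tuples, of any fixed length, of polynomials over $\mathbb F_q$ of degree less than $4k$, the reductions modulo $(X-y)^h$ for $y\in\mathbb F_q$ are $(n,\eta)$-isolating.*

*Proof.* Put $\epsilon=4k(h+1)/q$. Since $qn\le2^h$, Fact 1 bounds the loss of $t\le n$ single polynomials by $\epsilon qt$. The loss is zero when $t=1$, so it is always at most $2\epsilon q(t-1)$.

Arrange a set $T$ of at most $n$ tuples in its prefix tree. At a vertex, order the children by their numbers of leaves, $n_1\ge\dots\ge n_t$. For each $y$, delete a child if its polynomial has the same residue as that of an earlier child. Summed over $y$, there are at most $2\epsilon q(i-1)$ deletions among the first $i$ children. By summation by parts, the deletions at this vertex remove at most $2\epsilon q(n_2+\dots+n_t)$ leaves in total.

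Passing to a child other than the first at least halves the number of leaves. So each leaf lies below at most $\lambda$ such children. For each $y$, the surviving leaves have distinct residues. Thus $T$ has loss at most $2\epsilon\lambda q|T|$, and $4\epsilon\lambda\le\eta$. ∎

Let $p$ be the least power of two that is at least $\lambda^6$.

**Definition 5 (Network).** A *unit* is a 3CNF formula with a list of *ports*, each a tuple of at most $p$ of its variables. Its *size* is the total number of its variables, clauses and ports. A *network* is a set of units together with *wires*, which are disjoint triples of ports of equal length. It is *satisfiable* if the units have satisfying assignments that give equal strings on the ports of each wire.

A *partial solution* gives some of the units a measure of mass one on their satisfying assignments, with total support size at most $n$. It also marks some ports as *broken*, including all ports of units without a measure. Unbroken ports on a common wire must have equal marginals. ◀

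**Lemma 3.** *There is a constant $c\ge1$ with the following property. Let all units of a network have size at most $s$, where $p\le s\le5n$. In polynomial time, one can replace each unit by at most $s^{1/3}\lambda^c$ units of size at most $s^{2/3}\lambda^c$, so that:*

1. *if the old network is satisfiable, so is the new one;*
2. *a partial solution of the new network with $t$ broken ports gives one of the old network with at most $8t/\eta^2$ broken ports.*

*Proof.* Fix a unit. Let $k=2^d$ be the least power of two with $k^3\ge ps$. Let $q$ be a prime between $48k\lambda^2/\eta$ and twice that number. Then $q\le s^{1/3}\lambda^{O(1)}\le n$, $k\ge\lambda$ and $k^2\ge p$. Put $H=\{0,\dots,k-1\}\subseteq\mathbb F_q$.

*Step 1: Arrays.* List $H^3$ lexicographically and cut it into blocks of $p$ positions. The first coordinate is constant on each block. Give one block to every variable, clause and port, and place copies of its variables at the start of the block. An assignment then becomes a Boolean array $f$ on $H^3$.

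The copies are consistent when $f=f\circ\pi$, where the permutation $\pi$ cycles through the copies of each variable. View positions as strings of $3d$ bits. By Beneš routing [20], $\pi$ is a product of $O(d)$ permutations, each of which exchanges some pairs $\{x,\sigma x\}$ for one bit flip $\sigma$. Composing an array $g$ with such a permutation gives $(1-\xi)g+\xi\cdot(g\circ\sigma)$, where $\xi$ is a known zero-one array.

Booleanity is the equation $f(f-1)=0$. The clauses are expressed by
$$\xi_0\,(f-\xi_1)(f\circ\sigma_1-\xi_2)(f\circ\sigma_2-\xi_3)=0 .$$
Here $\sigma_1,\sigma_2$ flip the two lowest bits, $\xi_0$ marks the starts of the clause blocks, and $\xi_1,\xi_2,\xi_3$ hold the values that satisfy the three literals.

The unit is thus described by $O(d)$ unknown arrays and $O(d)$ conditions of two kinds:

- (i) one array equals another composed with a bit flip;
- (ii) a polynomial $P$ of degree at most four in the unknown and known arrays vanishes on $H^3$.

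*Step 2: A labeled cube.* Interpolate every array by a polynomial in $X_1,X_2,X_3$ of individual degree less than $k$. Condition (i) becomes $g'=T_\sigma g$. The linear operator $T_\sigma$ acts in one variable, its *axis*, by permuting the values on $H$. By successive division, (ii) is equivalent to an identity
$$P=\sum_{i=1}^3Q_i\prod_{y\in H}(X_i-y)\tag{3}$$
with polynomials $Q_i$ of individual degree less than $4k$.

Let $\Omega$ be the set of tuples of array polynomials and quotients that satisfy these degree bounds and all the conditions. Reading off $f$ maps $\Omega$ onto the satisfying assignments of the unit.

Identify $[q]$ with $\mathbb F_q$. Fixing coordinate $i$ to $y$ means reducing modulo $(X_i-y)^h$. The labels of a proper face are tuples of residues that obey the degree bounds in the free variables. On a plane we also require the reduced identities (3), and every condition (i) whose axis is free.

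Property (C1) with capacity $n$ follows from Lemma 2, after expanding in a basis for the other two variables.

For (C2), let $J_i$ index the given planes of type $i$, and consider one polynomial of the tuple. Let $V$ be the space of univariate polynomials with its degree bound. Since $|J_i|\ge4k$, the space $V$ embeds in $W_i=\bigoplus_{y\in J_i}\mathbb F_q[X]/(X-y)^h$. The agreeing labels of types 1 and 2 define an element of
$$(W_1\otimes V\otimes V)\cap(V\otimes W_2\otimes V)=V\otimes V\otimes V,$$
that is, a global polynomial. Each given label of type 3 coincides with its restriction on the lines indexed by $J_1$, and so equals that restriction.

It remains to check the conditions. The difference of the two sides of any condition has individual degree less than $5k$. It vanishes on $0.9q\ge5k$ parallel planes, where for (i) we use a type other than the axis. So it is zero, and the global tuple lies in $\Omega$.

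*Step 3: The new units.* For each of the $3q$ planes $R$, take a Boolean circuit that tests membership in $\Omega_R$ and computes the restrictions to all $q^2$ points of $R$. If $R$ fixes $X_1=y\in H$, the circuit also computes the bits of $f$ at positions with first coordinate $y$. Fast polynomial multiplication, evaluation and interpolation [21] give circuits of size $q^2\lambda^{O(1)}$. Adding one variable per gate gives a 3CNF formula whose satisfying assignments correspond bijectively to $\Omega_R$.

This formula is the new unit. It has a port for each point of $R$, of length $O(dh^3\log q)\le p$. The three ports of a point form a wire. Each old port is inherited, with its wire if it has one, by the type 1 plane that contains its block. A plane inherits at most $k^2\le q^2$ ports. The size bounds and assertion 1 follow.

*Step 4: Partial solutions.* Suppose the units replacing our fixed unit have $t'$ broken ports. If $t'\ge\eta^2q^3/8$, give the old unit no measure. This breaks at most $s\le q^3\le8t'/\eta^2$ ports.

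Otherwise, call a point *hit* if one of its ports is broken. Declare a plane present if at most $\eta q^2/2$ of its points are hit. Such a plane has a measure. At most $2t'/(\eta q^2)<\eta q/4$ planes of each type are absent. So every present plane has at most $\eta q^2$ unsound points.

Lemma 1 gives a measure on $\Omega$, of mass one, and we take its marginal on the satisfying assignments. The total support size does not grow. Break an old port if its inherited copy is broken or lies on an absent plane. This breaks at most $t'+2t'/\eta\le8t'/\eta^2$ ports, and every other port keeps its marginal. Summing over the old units proves assertion 2. ∎

**Corollary 1.** *From $\psi$ one can compute, in time polynomial in $n$, a network whose units have size $\lambda^{O(1)}$ and number at most $m$ times a mild factor. If $\psi$ is satisfiable, so is the network. Otherwise every partial solution has at least $m/\lambda^{O(1)}$ broken ports.*

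*Proof.* Start with the single unit $\psi$, with $m$ empty ports, no wires and size bound $s=5m$. If $\psi$ is unsatisfiable, every partial solution breaks all $m$ ports.

Apply Lemma 3 while $s>\lambda^{12c}$. Each round replaces $s$ by $s^{2/3}\lambda^c\le s^{3/4}$, so there are $O(\log\lambda)$ rounds. In each round, the product of $s$ and the number of units grows by at most $\lambda^{2c}$. The lower bound on the number of broken ports falls by a constant factor. ∎

### E. Shrinking the Tables

A measure on the assignments of one unit still has $2^{\lambda^{O(1)}}$ coordinates. We now store it in tables that are barely larger than the supports we want to decode.

Fix $1\le r\le\lambda$ and put $G=\mathbb F_2^r$. Let $K=4/\eta$, and let $w$ be the least even integer with $w\ge20\log(K\lambda)$.

**Lemma 4.** *Let $a\le\lambda^{O(1)}$ be a positive multiple of $w$. One can compute a $(2^r,\eta)$-isolating family of $\lambda^{O(1)}$ maps on $G\times\{0,1\}^a$, each of the form*
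$$(b,z)\mapsto(b+\gamma(z),\ \phi(z)).\tag{4}$$
*Here $\gamma$ is a sum of functions of the consecutive $w$-bit pieces of $z$. The maps $\phi$ are $\mathbb F_2$-linear and have a common output length of at most $0.9a$ bits.*

*Proof.* Apply Fact 3 with $R=Kr$ and split the output into maps $\gamma_1,\dots,\gamma_K:\{0,1\}^w\to G$. For $j\ne j'$, the map $\gamma_j+\gamma_{j'}$ has bias at most $2^{-0.45w}$. Extend each $\gamma_j$ to $\{0,1\}^a$ by summing over the pieces. Character averages multiply, so the bias of $\gamma_j+\gamma_{j'}$ becomes at most $2^{-0.45a}$.

Let $T\subseteq G\times\{0,1\}^a$ with $|T|\le|G|$. Let $U_j$ be the set of values that $b+\gamma_j(z)$ takes more than $2^{0.6a}$ times on $T$. Then $|U_j|\le2^{-0.6a}|T|$. Call $(b,z)\in T$ *crowded at $j$* if $b+\gamma_j(z)\in U_j$. By (2), the number of elements crowded at both $j$ and $j'$ is at most
$$(2^{-0.2a}+2^{-0.05a})|T|.$$
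So the fraction of crowded pairs in $T\times[K]$ is at most $1/K+K^22^{-0.05a}\le1/K+K/\lambda\le\eta/2$.

Next put $t=\lceil\log(4a^2/\eta)\rceil$. Apply Fact 2 with the parameters $(Q,h,d)$ there equal to $(2^{4t},2^{3t},\lceil a/(5t)\rceil)$, reading $z$ as a list of coefficients. The resulting maps $\phi_y$ are $\mathbb F_2$-linear, because the exponents are powers of two. Their output length is at most $0.8a+4t\le0.9a$. Since $a^22^{-t}\le\eta/4$, they are $(2^{0.6a},\eta/2)$-isolating.

Use all pairs $(\gamma_j,\phi_y)$ in (4). For fixed $j$, the uncrowded elements with a given value of $b+\gamma_j(z)$ have distinct $z$, and there are at most $2^{0.6a}$ of them. On average over $y$, at most an $\eta/2$ fraction of them collide. ∎

**Definition 6 (Program).** A *program of width $\ell$* is a directed multigraph. Its vertices are called *tables*, and each arc carries a map from $G\times\{0,1\}^\ell$ to itself. A *solution* gives every table $X$ a measure $\mu_X$ on this set, with $f_*\mu_X=\mu_{X'}$ for each arc $f:X\to X'$. A *point solution* is a solution made of point masses of mass one.

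A map is *elementary* if it reads a window of at most $w$ consecutive bits among the $\ell$, rewrites that window, and adds a function of the bits read to the $G$-component. A program is elementary if all its maps are. ◀

An arc whose map is a composition can be replaced by a chain of arcs through new tables. Using adjacent swaps, a gate on at most four bits is a composition of $O(\ell)$ elementary maps. By Gaussian elimination, a linear map on the $\ell$ bits is a composition of $O(\ell^3)$ elementary maps.

**Lemma 5.** *Consider an elementary program of width $\ell$, where $6w\le\ell\le\lambda^{O(1)}$. One can replace each table by $\lambda^{O(1)}$ tables, its children, to obtain an elementary program of width at most $59\ell/60$. The total number of tables and arcs grows by a factor $\lambda^{O(1)}$, and:*

1. *A point solution of the old program gives one of the new program.*
2. *Let $\mathcal X$ be a set of old tables. Suppose their children carry measures of mass one that satisfy all arcs among them. Suppose also that the children of each $X\in\mathcal X$ have total support size $W_X\le2^{r-1}$. Then there are measures $\mu_X$ of mass one, with $\|\mu_X\|_0\le W_X$, that satisfy all arcs within $\mathcal X$.*

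*Proof.* Let $a=w\lfloor\ell/(3w)\rfloor\ge\ell/6$. Write an element of $\Omega=G\times\{0,1\}^\ell$ as $(b,z_1,z_2,z_3,z_4)$, where $z_1,z_2,z_3$ have $a$ bits each. Index the maps of Lemma 4 as $(\gamma_j,\phi_j)$ for $j\in[q]$.

We define a labeled cube. Fixing coordinate $i$ to $j$ applies the $j$-th map (4) to $(b,z_i)$. These operations commute. The label set of a face consists of all tuples with the resulting lengths. Property (C1) with capacity $2^r$ follows from Lemma 4, applied separately for each value of the untouched bits.

For (C2), take pairwise agreeing plane labels. Planes of types 1 and 2 both retain $z_3$, and so does their common line. Hence they all show the same $z_3$. In the same way we obtain common values of $z_1$, $z_2$ and $z_4$. Agreement then forces the hashed part of the plane $(i,j)$ to equal $\phi_j(z_i)$. If $b_{i,j}$ is its $G$-component, agreement also gives
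$$b_{i,j}+\gamma_{j'}(z_{i'})=b_{i',j'}+\gamma_j(z_i)\qquad(i\ne i').$$
So $b_{i,j}-\gamma_j(z_i)$ has a common value $b$, which completes the global label.

For each old table, create a table for every plane and every point, padding point labels with zeros. The new width is at most $\ell-0.1a\le59\ell/60$. Join each plane to each of its points by the restriction map. This map consists of $2a/w$ elementary translations followed by a linear map on the bits, so we replace it by a chain of elementary arcs. The tables on these chains also count as children.

The window of an old arc $f:X\to X'$ misses some $z_i$ with $i\le3$. Then $f$ induces an elementary map on the labels of each type $i$ plane, and this map commutes with restriction. Use it to join the corresponding planes of $X$ and $X'$. Assertion 1 follows.

In assertion 2, all planes of each $X\in\mathcal X$ are present and all points are sound. Lemma 1 gives $\mu_X$. For an arc $f:X\to X'$ within $\mathcal X$, the measure $f_*\mu_X-\mu_{X'}$ has support size at most $2^r$ and zero marginal on every plane of one type. By (I), it is zero. ∎

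Together, the two recursions give a gap for sparse solutions of linear equations.

**Proposition 1.** *There is a mild integer $\Gamma=\Gamma(n)$ with the following property. Whenever $r\ge1$ and $2^rm\Gamma\le n$, one can compute in time polynomial in $n$ a rational subspace $L\subseteq\mathbb R^{2^rm\Gamma}$ and a rational linear form $\theta$ such that:*

1. *if $\psi$ is satisfiable, some $y\in L$ has $\theta(y)=1$ and $\|y\|_0\le m\Gamma$;*
2. *otherwise, every $y\in L$ with $\theta(y)\ne0$ has $\|y\|_0\ge2^rm/\Gamma$.*

*Proof.* Take the network of Corollary 1. Let $s_0=\lambda^{O(1)}$ bound both $p$ and the unit sizes. We form a program of width $2s_0$ with labels $(b,x,v)$, where $x,v\in\{0,1\}^{s_0}$.

Each unit gets a table, and its variables are identified with the first bits of $x$. The table has two loops,
$$(b,x,v)\mapsto(b,x,0)\quad\text{and}\quad(b,x,v)\mapsto(b,x,\mathrm{viol}(x)),$$
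where $\mathrm{viol}(x)$ is the indicator vector of the violated clauses. A measure fixed by both loops is supported in both images, and hence on satisfying assignments.

Each wire also gets a table. It receives the arc $(b,x,v)\mapsto(b,0,x|_{\text{port}})$ from the unit of each of its three ports. Short strings are padded with zeros. Replace all arcs by chains of $\lambda^{O(1)}$ elementary arcs, and call the resulting tables *initial*.

Apply Lemma 5 until the width is below $6w$. This takes $O(\log\lambda)$ rounds. The number of final tables is at most $m$ times a mild factor, and each has at most $2^{r+6w}=2^r\lambda^{O(1)}$ labels. Let $L$ be the space of solutions in which all final tables have the same mass, and let $\theta$ be that mass. Pad with coordinates fixed to zero.

A satisfying assignment of $\psi$ gives a point solution, starting from $b=0$. This proves assertion 1.

Now let $\psi$ be unsatisfiable and let $y\in L$ have $\theta(y)=1$. Call an initial table *heavy* if its final descendants have total support size above $2^{r-1}$. Repeated use of Lemma 5 gives measures of mass one on all the other initial tables. They satisfy the arcs among those tables, and their total support size is at most $\|y\|_0\le n$.

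Call a unit *spoiled* if its own table, a table on one of its chains, or the table of one of its wires is heavy. A heavy table spoils at most three units. On each unspoiled unit, take the marginal on its variables, and break all ports of spoiled units. This is a partial solution. By Corollary 1, at least $m/\lambda^{O(1)}$ initial tables are heavy. Their sets of descendants are disjoint, so $\|y\|_0\ge2^rm/\lambda^{O(1)}$. ∎

### F. Proof of Theorem 1

Let $m'$ be the least power of two with $m'\ge m\Gamma$. Let $D$ be the least power of four with $D\ge16\lambda^3\Gamma^2$. Let $r$ be the largest integer for which
$$N_1:=2^rm'D^2\le\frac n{8\lambda}.$$
If $r<1$, then $n\le m\Lambda(n)$ for large enough $C$, a case already treated. Otherwise apply Proposition 1. Pad $L$ to length $2^rm'$, and index its coordinates by a binary vector space $G'$.

*Step 1: Making almost all coordinates nonzero.* Fact 3 gives a map $\gamma:\{0,\dots,D-1\}\to G'$ of bias at most $\lambda/\sqrt D$. For $y\in L$, define $y'\in\mathbb R^{N_1}$ by
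$$y'_{v,t}=\sum_{i=0}^{D-1}t^i\,y_{v+\gamma(i)},\qquad v\in G',\quad 1\le t\le D^2 .$$
Then $\|y'\|_0\le D^3\|y\|_0$.

Suppose $\psi$ is unsatisfiable and $\theta(y)\ne0$. The support of $y$ has density at least $1/(2\Gamma^2)$ in $G'$. By (2), the fraction of $v$ for which all the $y_{v+\gamma(i)}$ vanish is at most $2\Gamma^2\lambda^2/D\le1/(8\lambda)$. For every other $v$, the polynomial in $t$ has fewer than $D$ roots. Therefore
$$y'\text{ has at most }N_1/(4\lambda)\text{ zero coordinates.}\tag{5}$$

We need a quantitative form of (5). On $L$, the form $\theta$ and the coordinates $y'_i$ are rational linear forms with polynomially many bits. By Cramer's rule, we can compute an integer $M\le2^{\mathrm{poly}(n)}$ with the following property. Whenever $\theta$ lies in the span of some of the $y'_i$, it is a combination of them whose coefficients have absolute sum at most $M/2$.

If $\psi$ is unsatisfiable and $|I|>N_1/(4\lambda)$, then (5) shows that $\theta$ vanishes wherever all $y'_i$ with $i\in I$ do. So $\theta$ lies in their span, and
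$$\max_{i\in I}|y'_i|\ge2|\theta(y)|/M\qquad\text{for all }y\in L.\tag{6}$$

*Step 2: The system.* Put $J=\lfloor(n-1)/N_1\rfloor$. By the choice of $r$, we have $J\le16\lambda$. Index the first $JN_1$ nodes by pairs $(i,j)\in[N_1]\times[J]$. The remaining nodes are *padding*, and there are between $1$ and $N_1$ of them. Let $x_1$ equal $0$ on the padding and $1$ elsewhere.

For $y\in L$, let $c(y)\in\mathbb R^n$ be zero on the padding, with
$$c(y)_{i,j}=\theta(y)+4^jMy'_i .$$
Let $V=c(L)+\mathbb Re_n$. Compute a rational orthogonal basis $v_0=e_n,v_1,\dots,v_d$ of $V$, and set
$$A_0=\sum_{i=0}^{d-1}\big(v_iv_{i+1}^\top+v_{i+1}v_i^\top\big),\qquad A=\tau A_0-I,$$
where $\tau>0$ is rational and $\tau\|A_0\|\le1/2$. Then $A$ is symmetric and negative definite, and it has the same spaces (1) as $A_0$.

The range of $A_0$ lies in $V$. Also $A_0v_i=\|v_i\|^2(v_{i-1}+v_{i+1})$, where $v_{-1}=v_{d+1}=0$, so the vectors $A_0^je_n$ span $V$. Consequently
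$$\mathcal R(\mathcal S)\subseteq V+\operatorname{span}\{e_i:i\in\mathcal S\},\quad\text{with equality if }n\in\mathcal S.\tag{7}$$
The whole construction is deterministic and takes time polynomial in $n$.

*Step 3: Satisfiable formulas.* Take $y$ from Proposition 1. The vector $x_1-c(y)$ has at most $JD^3m\Gamma$ nonzero entries. Actuate these nodes and node $n$. By (7), $x_1$ is reachable. Since $JD^3\Gamma$ is mild, this set has at most $m\Lambda(n)$ nodes when $C$ is large enough.

*Step 4: Unsatisfiable formulas.* Let $\widehat x\in\mathcal R(\mathcal S)$. By (7), $\widehat x$ coincides with some $c(y)$ outside $\mathcal S$ and the padding. Call $(i,j)$ *close* if $|c(y)_{i,j}-1|<1/4$.

If $|\theta(y)|\le1/4$, a close pair has $4^jMy'_i\in(1/2,3/2)$. For each $i$ this holds for at most one $j$. So at most $N_1\le n/(8\lambda)$ pairs are close.

If $|\theta(y)|>1/4$, a close pair has $4^jM|y'_i|<5/4+|\theta(y)|<6|\theta(y)|$, and hence $|y'_i|<2|\theta(y)|/M$. By (6), this holds for at most $N_1/(4\lambda)$ indices $i$. So at most $n/(4\lambda)$ pairs are close.

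Adding the padding and the actuated nodes, at most $|\mathcal S|+3n/(8\lambda)\le|\mathcal S|+n/\log n$ entries of $\widehat x-x_1$ have absolute value below $1/4$. ∎

## V. Concluding Remarks

We reduced 3SAT to minimal reachability while losing only a factor $2^{O((\log\log n)^2)}$, uniformly in the dimension $n$. If 3SAT has no $2^{O(m^{1-\epsilon})}$-time algorithm, enumerating unions of blocks therefore has the optimal running-time exponent at every ratio $n^\alpha$ with $0\le\alpha<1$. This holds even for stable symmetric systems.

Two problems remain open. The first is whether $\Lambda(n)$ can be replaced by a fixed power of $\log n$. Our two recursions each lose such a power per round, over $O(\log\log n)$ rounds. The second is whether the same trade-off holds when the entries of $A$ are zeros and ones and the input energy is polynomially bounded.
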